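# Rigidity and lower bounds for size transferability of GNNs on sparse graph limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Which sparse graphs allow a graph neural network to be moved to every size with small error? Le and Jegelka (2023) proved transferability bounds for graphops under regularity assumptions, which they verified for paths and grids. We prove converses for bounded-degree graphings. In $L^2$ there is a gap. Either the graphing is built from translations of a circle, so that its components are abelian Cayley graphs and the error is $O(1/n)$, or no discretization has error $o(n^{-1/2})$. In the profile metric, the error is $O(1/n)$ exactly for graphings generated by finitely many interval exchanges. Regular trees show that both lower bounds are sharp. As a consequence, we determine the optimal $L^2$ rate for every Cayley graph of an infinite residually finite group.

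## 1 Introduction

Size transferability of graph neural networks (GNNs) is usually proved by comparing networks on finite graphs with a network on a limit object. Le and Jegelka (2023) carried out this program for sparse graphs. They represent the limit by an operator $A$ on $L^2([0,1])$ and obtain an $n$-vertex graph by averaging over $n$ equal intervals. They bound the resulting error by $O(1/n)$ in $L^2$ and deduce a bound of $O(n^{-1/2})$ in a profile metric $d_M$.

These theorems need regularity: $A$ must preserve either Lipschitz functions or the step functions of resolution $n$. The bounded-degree examples in that paper are paths and grids, each treated at a finite set of resolutions. It is natural to hope that the list is far from complete. An infinite graph can be represented on $[0,1]$ in many ways, and the discretization can also be changed. A good choice might give the same guarantees, at every size, for trees or other lattices.

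We show that it cannot. Fast transfer at all sizes forces an algebraic structure on the graph. Even the honeycomb lattice lacks this structure.

**Contributions.**

1. We prove a gap theorem (Theorems 1 and 3). An explicit family of graphings, the *folded circulants*, has $L^2$ error $O(1/n)$. Every other graphing has error at least $cn^{-1/2}$ at some $n$ in every large window $[N,2N]$, under any discretization. The folded circulants are also the only graphings that satisfy the Lipschitz assumption of Le and Jegelka after normalization.
2. We characterize the graphings with the best possible rate $1/n$ in $d_M$ (Theorems 2 and 3). They are generated by interval exchanges and have polynomial growth.
3. We show that both lower bounds are attained, for networks of every depth (Theorem 4). We also extend the $O(n^{-1/2})$ bound in $d_M$ from dyadic resolutions to all resolutions, where it becomes sharp (Proposition 1).

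### 1.1 Related work

The closest work is Le and Jegelka (2023), which builds on the action convergence of Backhausz and Szegedy (2022). It gives sufficient conditions and upper bounds, as do the earlier results for graphons (Ruiz et al., 2020), sampled spaces (Levie et al., 2021) and random graphs (Keriven et al., 2020). More recently, Amran et al. (2026) proved compactness and equicontinuity for message passing on graphops with bounded fibers. Le and Weber (2026) studied the transfer of optimization values on bounded-degree graphs. Neither paper characterizes discretization rates. To our knowledge, no earlier result derives the structure of a sparse limit from its rate.

Several ideas come from other fields. Lemma 3 is inspired by the length–area method of conformal geometry (Ahlfors, 1973). The constancy of integer-valued functions of small energy is a known principle (Brezis, 2002). Xu and Berger (2019) and Chevallier (2018) observed that a disconnected support slows approximation by equal point masses, and Lemma 5 turns this effect into a structure theorem. Our examples use standard profinite actions, voltage lifts (Gross and Tucker, 1987) and fast periodic approximation (Katok and Stepin, 1967).

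Our rigidity depends on the symmetry of the edge relation. By contrast, a generic continuous measure-preserving map of the interval is nowhere monotone, although it is invertible almost everywhere (Bobok et al., 2024).

## 2 Background

**Notation.** Write $\lambda$ for Lebesgue measure. An *$n$-cell* is an interval $((p-1)/n,p/n]$ with $p\in[n]$. We identify $\mathcal F_n=L^2([n]/n)$ with the functions that are constant on $n$-cells, and let $P_n$ average over cells. Signals belong to the set $\mathcal L$ of $1$-Lipschitz functions $[0,1]\to[-1,1]$. Constants may depend on the graphing and the network, but not on $n$ or the signal.

**Graph neural networks.** For an operator $A$ and a signal $f$, let $X_0=f$ and
$$[X_l]_p=\rho\Big(\sum_{q}\sum_{k\ge0} h^l_{p,q,k}\,A^k[X_{l-1}]_q\Big).$$
The sums are finite and $\rho$ is $1$-Lipschitz. The last layer has one feature, denoted $\Phi(A)f$. The operator $A$ is itself a one-layer network.

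### 2.1 Graphings

A *graphing* is a simple Borel graph on $[0,1]$, with degrees at most some $d$, whose edge measure
$$\int\phi\,d\mu=\int_0^1\sum_{y\sim x}\phi(x,y)\,dx$$
is invariant under $(x,y)\mapsto(y,x)$ (Lovász, 2012). We ignore null sets of vertices. We identify a graphing with its adjacency operator $Af(x)=\sum_{y\sim x}f(y)$, which has norm at most $d$ on every $L^p$.

### 2.2 Discretization and comparing across sizes

The discretization of Le and Jegelka is $A_n=P_nAP_n$. The network $\Phi(A_n)$ receives a signal $f$ as $P_nf$. We measure error in two ways.

**Mean-square error.** For maps $\Psi,\Psi':\mathcal L\to L^2$, set
$$e(\Psi,\Psi')=\sup_{k}\ \sup_{f_1,\dots,f_k\in\mathcal L}\Big\|\max_{j\le k}|\Psi f_j-\Psi'f_j|\Big\|_2 .$$
Write $e^{(1)}$ for the same quantity with $k=1$.

**Profile metric.** The profile $\mathcal S_k(\Psi)$ consists of the laws of $(f_1,\dots,f_k,\Psi f_1,\dots,\Psi f_k)$ at a uniform vertex. Here the $f_j$ are $1$-Lipschitz, $[-1,1]$-valued functions on the vertex space, which is $[0,1]$ or $[n]/n$. Let $d_H$ be the Hausdorff distance induced by the Lévy–Prokhorov metric $d_{LP}$. Then
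$$d_M(\Psi,\Psi')=\sum_{k\ge1}2^{-k}d_H(\mathcal S_k(\Psi),\mathcal S_k(\Psi')).$$

**Optimal errors.** Our lower bounds allow any discretization, linear or not. Define
$$e_n(A)=\inf_{\Psi:\mathcal L\to\mathcal F_n}e(A,\Psi),\qquad D_n(A)=\inf_{\Psi:\mathcal F_n\to\mathcal F_n}d_M(A,\Psi),$$
and define $e_n^{(1)}(A)$ from $e^{(1)}$ in the same way. Every measure on $n$ points is at Lévy–Prokhorov distance at least $1/(2n+1)$ from $\lambda$. Hence $D_n(A)\ge1/(4n+2)$ for every $A$.

## 3 Two families of graphings

Let $\tau:\mathbb R/2\mathbb Z\to[0,1]$ be the folding map $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$.

**Definition 1.** A *folded circulant* is a graphing
$$Af(x)=\sum_{s\in S}f(\tau(x+s)),$$
where $S=-S$ is a finite subset of $(\mathbb R/2\mathbb Z)\setminus\{0\}$.

If $2x\notin\langle S\rangle$, then $\gamma\mapsto\tau(x+\gamma)$ is an isomorphism from the Cayley graph of $(\langle S\rangle,S)$ onto the component of $x$. The finitely generated subgroups of the circle are the groups $\mathbb Z^k\times\mathbb Z/q$. So the components of folded circulants are exactly the Cayley graphs of these groups. Such a graph contains a $4$-cycle whenever its degree is at least $3$.

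**Definition 2.** An *interval exchange graphing* is one whose edge set is a finite union of segments of slope $\pm1$ in $[0,1]^2$.

Suppose the segments lie on lines $y=\pm x+a_i$ for $i\le m$. The ball of radius $r$ about $x$ then lies in $\{\pm x+\sum_i k_ia_i:|k_i|\le r\}$, so the components have polynomial growth.

Folded circulants belong to this family. Another example joins $x$ to $a_i-x \bmod 1$ for $i=1,2,3$, where $1,a_1-a_3,a_2-a_3$ are rationally independent. Its components are honeycomb lattices, which have no $4$-cycles.

## 4 Main results: Rigidity and lower bounds

### 4.1 Results for operators

**Theorem 1 (Gap theorem).** *If a graphing $A$ is not a folded circulant, then there is $c>0$ such that, for all large $N$,*
$$\sum_{n=N}^{2N}e_n(A)^2\ge c\qquad\text{and}\qquad\sum_{n=N}^{2N}e_n^{(1)}(A)^2\ge\frac{c}{\log N}.$$

Since $A_mf\to Af$ in $L^2$, we have $e(A,A_n)\le\sum_{j\ge0}e(A_{2^jn},A_{2^{j+1}n})$. This gives a lower bound between finite graphs.

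**Corollary 1 (Transferability).** *If $A$ is not a folded circulant, then $\limsup_n\sqrt n\,e(A_n,A_{2n})>0$.*

**Proof sketch.** The full proof of Theorem 1 is in Appendices B and C. If the error is small, the edge set is close to a union of $d$ continuous curves running from left to right. By symmetry it is also close to curves running from bottom to top. A length–area inequality shows that these two descriptions force bounded variation, and hence continuity, of the neighbors of $x$. Measure preservation then forces slopes $\pm1$. It follows that the edge measure solves the wave equation, so $A$ is diagonal in the cosine basis.

**Theorem 2 (Rigidity in the profile metric).** *If $A$ is not an interval exchange graphing, then*
$$N\max_{N\le n\le2N}D_n(A)\longrightarrow\infty .$$

**Proof sketch.** The full proof is in Appendix D. Suppose the law of $(x,Af(x))$ is within $O(1/N)$ of $n$ equal atoms for every $n\in[N,2N]$. Each isolated cluster of this law creates a rounding error, so there are boundedly many clusters. They converge to finitely many Lipschitz curves, and the wave equation makes the edges straight.

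### 4.2 Results for graphop neural networks

The upper bounds use the original discretization $A_n$ and hold at every resolution. They are proved in Appendix E.

**Theorem 3 (Converses).** *Let $\Phi$ be any network.*

1. *For a folded circulant, $e(\Phi(A),\Phi(A_n))=O(1/n)$.*
2. *For an interval exchange graphing, $e(\Phi(A),\Phi(A_n))=O(n^{-1/2})$ and $d_M(\Phi(A),\Phi(A_n))=O(1/n)$.*

**Theorem 4 (Sharpness).**

1. *Let $G$ be a Cayley graph of an infinite, finitely generated, residually finite group. Some graphing with components $G$ satisfies $e(\Phi(A),\Phi(A_n))=O(n^{-1/2})$ for every $\Phi$.*
2. *Let $d\ge3$ and $\omega(n)\to\infty$. Some graphing whose components are $d$-regular trees satisfies $d_M(\Phi(A),\Phi(A_n))=O(\omega(n)/n)$ for every $\Phi$.*

A folded circulant with an edge has $e_n(A)\ge c/n$, because some $Af$ is a nonconstant Lipschitz function. We can therefore optimize over all representations of a graph.

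**Corollary 2.** *Let $G$ be as in Theorem 4(1). Over all graphings with components $G$ and all discretizations, the best rate in $e$ valid at all resolutions is $n^{-1}$ if $G$ is isomorphic to a Cayley graph of some $\mathbb Z^k\times\mathbb Z/q$. Otherwise it is $n^{-1/2}$.*

| Components | Best rate in $e$ | Best rate in $d_M$ |
|---|---|---|
| Grid $\mathbb Z^k$ | $n^{-1}$ | $n^{-1}$ |
| Honeycomb lattice | $n^{-1/2}$ | $n^{-1}$ |
| Regular tree, $d\ge3$ | $n^{-1/2}$ | $\omega(n)/n$ for any $\omega\to\infty$, but not $n^{-1}$ |

### 4.3 Assumptions

Assumption 3.B of Le and Jegelka asks that the operator map $\mathcal L$ to $1$-Lipschitz functions. A folded circulant satisfies it after division by the degree. Lemma 2 gives a strong converse.

**Corollary 3.** *For a graphing $A$, the following are equivalent: (i) $A$ is a folded circulant; (ii) a positive multiple of $A$ satisfies Assumption 3.B; (iii) $Af$ has a continuous version for every $f\in\mathcal L$.*

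Their Assumption 3.A asks that $A\mathcal F_n\subseteq\mathcal F_n$ for $n$ in a given set, and their bound concerns only those $n$. For the dyadic set we determine the worst case over all sizes.

**Proposition 1.** *If a graphing satisfies Assumption 3.A at all powers of two, then $d_M(\Phi(A),\Phi(A_n))=O(n^{-1/2})$ for every $\Phi$ and all $n$. Some such graphing, of degree one, has $D_n(A)\ge n^{-1/2}/25$ for infinitely many $n$.*

### 4.4 Deviations and justifications

**Windows of resolutions.** The lower bounds cannot hold at each individual $n$. At resolutions where Assumption 3.A holds, a graphing has uniform error $O(1/n)$.

**Tuples of signals.** Like the profiles, $e$ tests several signals at once. For a single signal our lower bound loses a factor $\sqrt{\log n}$. We do not know whether this loss is necessary.

**Graphings.** The theorems do not extend to all graphops with finitely supported neighborhoods. The operator
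$$Af(x)=2f(1-|1-2x|)+f(x/2)+f(1-x/2)$$
is self-adjoint, preserves positivity and is bounded on Lipschitz functions. Its errors are $O(1/n)$, yet its edges have slopes $\pm2$ and $\pm\frac12$. It is not a graphing, because the two ends of an edge give it different multiplicities.

## 5 Discussion and future directions

Among graphings, the $O(1/n)$ estimate underlying the theory of Le and Jegelka holds at all sizes only for the folded circulants. Outside that family the exponent drops at once to $1/2$ or below. The profile metric is more tolerant, since it discounts large errors on a few vertices.

Our tree construction uses a large supply of cyclic covers. It would be interesting to know whether Cayley graphs of groups with property (T) obey a polynomially stronger lower bound in $d_M$.

## Appendix A. Additional notation and tools

Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$, and $E^\top$ for the reflection of $E\subseteq\mathbb R^2$ in the diagonal. An *$n$-point measure* is an average of $n$ Dirac masses. We use two standard theorems.

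- **Coupling** (Strassen, 1965). If $d_{LP}(\nu,\nu')<\epsilon$, some coupling satisfies $\Pr(|Z-Z'|>\epsilon)\le\epsilon$. Conversely, such a coupling gives $d_{LP}(\nu,\nu')\le\epsilon$.
- **Density** (Mattila, 1995, Theorem 6.9). Let $\nu$ be a finite Borel measure on $\mathbb R^2$. If $\limsup_{r\to0}\nu(B(z,r))/(2r)\ge c>0$ at every point of a Borel set $E$, then $\mathcal H^1(E)\le\nu(E)/c$. Here $\mathcal H^1$ is one-dimensional Hausdorff measure.

**Lemma 1.** *If $1/(4N)\le\theta\le1/2$, then at least $N/4$ integers $n\in[N,2N]$ satisfy $\|n\theta\|_{\mathbb Z}\ge1/16$.*

*Proof.* Let $q=\lceil1/(8\theta)\rceil\le\lceil N/2\rceil$. Then $q\theta\in[1/8,1/2]$, so every pair $\{n,n+q\}$ contains an integer with the stated property. At least $N/2$ such pairs lie in $[N,2N]$, and each integer belongs to at most two. ∎

## Appendix B. Continuity forces straight edges

**Lemma 2.** *Let $J\subset[0,1]$ be a finite set containing $0$ and $1$. Suppose that for each $f(y)=y^k$, $0\le k\le d$, the function $Af$ has a version continuous off $J$. Then $A$ is an interval exchange graphing. If $J=\{0,1\}$, it is a folded circulant.*

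*Proof.* On each component $I$ of $[0,1]\setminus J$, the degree $A1$ is a constant $d_I$. The first $d_I$ power sums map the compact set of sorted tuples in $[0,1]^{d_I}$ homeomorphically onto its image. Hence there are continuous functions $y_1\le\dots\le y_{d_I}$ on $I$ that list the neighbors of almost every $x$. Over $I$, the set $K=\operatorname{supp}\mu$ is the union of their graphs. Also $K=K^\top$.

**The branches are Lipschitz.** Let $[a,b]\subset I$, and let $t\notin J$ lie between $y_i(a)$ and $y_i(b)$. Then $(x,t)\in K$ for some $x\in[a,b]$, and so $(t,x)\in K$. Thus almost every such $t$ has a neighbor in $[a,b]$. This gives
$$|y_i(b)-y_i(a)|\le\mu([0,1]\times[a,b])\le d(b-a).$$

**The slopes are $\pm1$.** Let $O$ be the open set of $x\notin J$ at which the $y_i(x)$ are distinct. It has full measure because the graph is simple. Both marginals of $\mu$ are at most $d\lambda$, so $\mu$ is carried by $K\cap O^2$.

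Near a point of this set, $K$ is a single continuous graph over each axis, and hence the graph of a homeomorphism. The $\mu$-measure of a small arc equals the length of its first projection. By symmetry it also equals the length of its second projection. So $K$ is locally a segment of slope $\sigma\in\{\pm1\}$, and $\sigma(x,y)=\sigma(y,x)$.

Let $\phi\in C^1([0,1]^2)$ vanish on $J\times[0,1]$. Since the branches are absolutely continuous,
$$\int(\phi_x+\sigma\phi_y)\,d\mu=\sum_I\sum_i\int_I\frac{d}{dx}\phi(x,y_i(x))\,dx=0.\tag{1}$$

**The edges are straight.** Let $\phi$ have compact support in an open rectangle $I\times I'$. Apply (1) to $\phi(x,y)$ and to $\phi(y,x)$, use symmetry, and then add and subtract. With $\mu_\pm$ the restriction of $\mu$ to $\{\sigma=\pm1\}$, we obtain
$$\int(\phi_x\pm\phi_y)\,d\mu_\pm=0 .$$
So $\mu_\pm$ is locally invariant under translation in the direction $(1,\pm1)$. Its support in the rectangle is therefore a union of full chords of slope $\pm1$.

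If $d+1$ parallel chords ended on the same side of the rectangle, a line parallel and close to that side would meet $K$ in $d+1$ points. This is impossible, so there are finitely many chords. The boundaries of the rectangles are $\mu$-null, which proves the first claim.

**The case $J=\{0,1\}$.** Put $c_k(x)=\cos(\pi kx)$ and $s_k(x)=\sin(\pi kx)$ for $k\ge0$. The arrays
$$M_{jk}=\int c_j(x)c_k(y)\,d\mu,\qquad M'_{jk}=\int\sigma\,s_j(x)s_k(y)\,d\mu$$
are symmetric. Equation (1) with $\phi=s_j(x)c_k(y)$ gives $jM_{jk}=kM'_{jk}$. Exchanging the indices gives $kM_{jk}=jM'_{jk}$. Hence $(j^2-k^2)M_{jk}=0$, and each $c_k$ is an eigenfunction of $A$.

Letting $x\downarrow0$ shows that the eigenvalue is $\sum_i\cos(\pi ka_i)$, where $a_i=y_i(0+)$. Let $\kappa=\frac12\sum_i(\delta_{a_i}+\delta_{-a_i})$ on $\mathbb R/2\mathbb Z$. Then
$$\sum_if(y_i(x))=\int f(\tau(x+s))\,d\kappa(s)$$
for $f=c_k$, and by density for all continuous $f$. For almost every $x$, the map $s\mapsto\tau(x+s)$ is injective on $\operatorname{supp}\kappa$. Since the graph is simple, all atoms of $\kappa$ have mass one and none is at $0$. Take $S=\operatorname{supp}\kappa$. ∎

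## Appendix C. Proof of Theorem 1

### C.1 A length–area inequality

**Lemma 3.** *Let $\Gamma$ be the union of the graphs of continuous functions $Y_1,\dots,Y_d:[0,1]\to[0,1]$. Suppose $\Gamma$ is covered by finitely many closed axis-parallel squares, each meeting $\Gamma^\top$, whose areas sum to $\eta$. Then for all $i$ and $0<\epsilon<1$,*
$$\int_0^{1-\epsilon}|Y_i(x+\epsilon)-Y_i(x)|\,dx\le24\eta+32d\epsilon .$$

*Proof.* On $[0,1]^2$ define
$$b(x,y)=\min\{|x-x'|:(x',y)\in\Gamma\},\qquad a(x,y)=b(y,x),$$
with $\min\emptyset=\infty$. Thus $b$ is the horizontal distance to $\Gamma$, and $a$ is the vertical distance to $\Gamma^\top$. We bound the area of $Z=\{b\le\min(a,\epsilon)\}$ one row at a time. Fix $y$.

**Monotonicity of $a$.** We have $a(\cdot,y)=\min_ja_j$, where $a_j(x)=\min\{|y-y'|:Y_j(y')=x\}$. By the intermediate value theorem, $a_j$ is nonincreasing to the left of $Y_j(y)$ and nondecreasing to its right.

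Between consecutive points $Y_j(y)$, the function $a(\cdot,y)$ is thus the minimum of a nondecreasing and a nonincreasing function. It changes direction there at most once. On the two outer intervals it is monotone. So $a(\cdot,y)$ is monotone on each interval left after removing at most $2d-1$ *turning points*.

**Gaps.** List the squares that meet the row at height $y$. Let $s_l$ be their side lengths, and put $s(y)=\sum_ls_l$. Choose a point of $\Gamma^\top$ in each, with abscissa $\xi_l$, and number them so that $\xi_1\le\xi_2\le\cdots$. Then $a(\xi_l,y)\le s_l$.

The points $\xi_l$ divide $[0,1]$ into gaps. Call a gap *exceptional* if it is one of the two outer gaps or its closure contains a turning point. There are at most $4d$ exceptional gaps. On any other gap $(\xi_l,\xi_{l+1})$, monotonicity gives $a(\cdot,y)\le s_l+s_{l+1}$.

**Measure of a row of $Z$.** Discard all $x$ with $|x-\xi_l|\le2s_l$ for some $l$. These have measure at most $4s(y)$. Let $x$ be any other point with $(x,y)\in Z$. The nearest point of $\Gamma$ in the row lies in some square, say number $t$. Therefore
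$$|x-\xi_t|\le b(x,y)+s_t\le b(x,y)+\tfrac12|x-\xi_t| .$$
So $x$ is within $2b(x,y)$ of an endpoint of its gap.

Since $b\le\epsilon$ on $Z$, an exceptional gap contributes measure at most $4\epsilon$. Since $b\le a$ on $Z$, any other gap contributes at most $4(s_l+s_{l+1})$. The row of $Z$ thus has measure at most $12s(y)+16d\epsilon$.

**Conclusion.** As $\int_0^1 s(y)\,dy\le\eta$, the area of $Z$ is at most $12\eta+16d\epsilon$. The set $\{b\le\epsilon\}$ lies in $Z\cup Z^\top$, so its area is at most twice this. Finally, $b(x,y)\le\epsilon$ for every $y$ between $Y_i(x)$ and $Y_i(x+\epsilon)$. Integrating over $x$ proves the lemma. ∎

### C.2 Small energy forces continuity

Define
$$W(x,x')=\sup_{f\in\mathcal L}|Af(x)-Af(x')|,\qquad E_m=m^2\iint_{|x-x'|\le2/m}W(x,x')^2\,dx\,dx'.$$
If $x$ and $x'$ have different degrees, then $1\le W\le2d$. If their degrees agree, let $y_i(x)$ and $y_i(x')$ be their sorted neighbors, and put
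$$F(t)=\#\{i:y_i(x)\le t\}-\#\{i:y_i(x')\le t\}.$$
Then
$$Af(x)-Af(x')=-\int_0^1 f'F,\qquad W(x,x')=\|F\|_1=\sum_i|y_i(x)-y_i(x')|.\tag{2}$$

**Lemma 4.** *If $\liminf_mE_m=0$, then $A$ is a folded circulant.*

*Proof.* Let $m\to\infty$ along a sequence with $E_m\to0$, and let $I_1,\dots,I_m$ be the $m$-cells.

**The degree is constant.** Fix $k$, and let $\theta_p$ be the proportion of $I_p$ with degree $k$. Then $\theta_p(1-\theta_q)\le E_m$ whenever $|p-q|\le1$. Once $E_m<1/4$, all $\theta_p$ lie on the same side of $1/2$. Taking $p=q$, they are all within $2E_m$ of $0$ or all within $2E_m$ of $1$. So the vertices of degree $k$ have measure $0$ or $1$. We may assume that almost every degree equals $d\ge1$.

**Approximating curves.** Let $\bar y_{i,p}$ be the mean of $y_i$ on $I_p$, and set $\bar y_{i,0}=\bar y_{i,1}$. Let $Y_i$ interpolate the values $Y_i(p/m)=\bar y_{i,p}$ linearly. Put
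$$\delta_p=\max_i|\bar y_{i,p}-\bar y_{i,p-1}|,\qquad\beta(x)=\max_i|y_i(x)-Y_i(x)|.$$
By (2), $\delta_p\le m^2\iint_{I_p\times I_{p-1}}W$ for $p\geq2$. For $x\in I_p$ we also have $\beta(x)\le\delta_p+m\int_{I_p}W(x,x')\,dx'$. Jensen's inequality gives
$$\sum_p\delta_p^2\le E_m,\qquad m\int\beta^2\le4E_m .$$
In particular, $Y_i\to y_i$ in $L^1$.

**Covering squares.** Choose $x_p\in I_p$, such that it and its neighbors have degree $d$, with
$$\alpha_p^2:=\beta(x_p)^2+\sum_{z\sim x_p}\beta(z)^2\le m\int_{I_p}\big(\beta^2+A(\beta^2)\big).$$
Symmetry of $\mu$ gives $\int A(\beta^2)=d\int\beta^2$. Hence $\sum_p\alpha_p^2\le4(d+1)E_m$.

For each $p$ and $i$, take the square with center $(x_p,z)$, where $z=y_i(x_p)$, and half-side $1/m+\delta_p+\alpha_p$. It contains the graph of $Y_i$ over $\overline{I_p}$. Since $x_p=y_j(z)$ for some $j$, it also contains the point $(Y_j(z),z)\in\Gamma^\top$. The areas of these squares sum to $O(1/m+E_m)$, which tends to zero.

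**Continuity.** Apply Lemma 3 and let $m\to\infty$. For every $\epsilon\in(0,1)$,
$$\int_0^{1-\epsilon}|y_i(x+\epsilon)-y_i(x)|\,dx\le32d\epsilon .$$
So $y_i$ has a version of bounded variation. A jump of size $\gamma>0$ at an interior point would give $E_m\ge\gamma^2/4$ for all large $m$. Thus $y_i$ has a continuous version, and Lemma 2 applies with $J=\{0,1\}$. ∎

### C.3 From discretization error to energy

Let $V_n=n\sum_I\iint_{I\times I}W^2$, where $I$ ranges over the $n$-cells.

**Averaging over resolutions.** We claim that two points with $|x-x'|\le1/(50N)$ share an $n$-cell for at least $N/4$ values $n\in[N,2N]$. We may ignore rational points and, by reflection, assume $x\le1/2$. If $x<1/(4N)$, both points always lie in the first cell. Otherwise Lemma 1 applies, and $\|nx\|_{\mathbb Z}\ge1/16>n|x-x'|$ puts them in the same cell.

Consequently $E_{100N}\le4\cdot10^4\sum_{n=N}^{2N}V_n$. If $A$ is not a folded circulant, Lemma 4 yields
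$$\liminf_{N\to\infty}\sum_{n=N}^{2N}V_n>0.\tag{3}$$

**Tuples of signals.** Fix $\Psi:\mathcal L\to\mathcal F_n$ and $f_1,\dots,f_k\in\mathcal L$. Let $u=\max_j|Af_j-\Psi f_j|$. For $x,x'$ in one cell,
$$\max_j|Af_j(x)-Af_j(x')|\le u(x)+u(x').$$
Square and integrate, and let the $f_j$ exhaust a countable dense subset of $\mathcal L$. This gives $V_n\le4e_n(A)^2$, and (3) proves the first inequality of Theorem 1.

**Single signals.** For $t>0$, the real and imaginary parts of $f_t(y)=(e^{ity}-1)/t$ lie in $\mathcal L$. Suppose $x,x'$ have equal degree and $w=W(x,x')\ge1/n$. Write $\widehat F(t)=\int F(y)e^{ity}\,dy$. By (2),
$$|Af_t(x)-Af_t(x')|=|\widehat F(t)|\le\min(w,2d/t).$$
Since $F$ is integer-valued, Plancherel's identity gives $\int_0^\infty|\widehat F|^2=\pi\|F\|_2^2\ge\pi w$.

The ranges $t\le1/w$ and $t\ge4d^2/w$ each contribute at most $w$. The range between them therefore contributes at least $w$, and on it $1/t\ge w/(4d^2)$. This range lies in $[1/d,4d^2n]$. Including the remaining cases, every pair $x,x'$ satisfies
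$$W(x,x')^2\le n^{-2}+4d^2|A1(x)-A1(x')|^2+4d^2\int_{1/d}^{4d^2n}|Af_t(x)-Af_t(x')|^2\,\frac{dt}{t}.$$
Apply the preceding paragraph with $k=1$ to each signal on the right. We get $V_n\le n^{-2}+C\log(2n)\,e_n^{(1)}(A)^2$. Now (3) proves the second inequality. ∎

## Appendix D. Proof of Theorem 2

**Lemma 5.** *Let $g:[0,1]\to\mathbb R$ be bounded and Borel, and let $\nu$ be the law of $(x,g(x))$. Suppose there are $C_0$ and infinitely many $N$ such that, for every $n\in[N,2N]$, some $n$-point measure $\nu_n$ has $d_{LP}(\nu,\nu_n)<C_0/N$. Then $g$ has a version that is continuous outside a finite set.*

*Proof.* Fix such an $N$ and put $\epsilon=C_0/N$. Couple $Z\sim\nu$ with a uniform index $l$ of the atoms $z_1,\dots,z_N$ of $\nu_N$, so that $\Pr(|Z-z_l|>\epsilon)\le\epsilon$. Call an atom *good* if $\Pr(|Z-z_l|\le\epsilon\mid l)\ge1/2$. Counting atoms with multiplicity, we have:

- (a) the closed $\epsilon$-balls about any $k$ good atoms together have $\nu$-mass at least $k/(2N)$;
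- (b) the closed $\epsilon$-balls about all good atoms together have mass at least $1-3\epsilon$.

**There are few clusters.** Join good atoms at distance at most $4\epsilon$, and call the resulting components *clusters*. Let $U_i$ and $U_i^+$ be the closed $\epsilon$- and $2\epsilon$-neighborhoods of cluster $i$. The sets $U_i^+$ are disjoint. By (a), $\theta_i:=\nu(U_i)\ge1/(2N)$.

Now couple $\nu$ with $\nu_n$. By (b), with probability at least $1-4\epsilon$ the two points lie in $U_i$ and $U_i^+$ for the same $i$. Thus $\sum_i|\theta_i-\nu_n(U_i^+)|\le8\epsilon$. Since $n\nu_n(U_i^+)$ is an integer,
$$\sum_i\|n\theta_i\|_{\mathbb Z}\le16C_0\qquad(N\le n\le2N).$$
Sum this over $n$. By Lemma 1, each cluster with $\theta_i\le1/2$ contributes at least $N/64$, and at most one cluster has $\theta_i>1/2$. So the number of clusters is bounded independently of $N$.

**The limits have finite length.** Along a subsequence, the clusters converge in Hausdorff distance to compact sets $K_1,\dots,K_q$. These sets are connected because $\epsilon\to0$, and they carry $\nu$ by (b). Discard those that are single points, since $\nu$ has no atoms.

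Let $z\in K_i$ and $r<\operatorname{diam}(K_i)/2$. The approximating cluster contains a chain with steps at most $4\epsilon$ that starts within $o(1)$ of $z$ and leaves $B(z,r)$. At least $(r/2-o(1))/(4\epsilon)$ of its atoms lie in $B(z,r/2)$. By (a), in the limit, $\nu(B(z,r))\ge r/(16C_0)$. The density theorem gives
$$\mathcal H^1(E)\le32C_0\,\nu(E)\qquad\text{for all Borel }E\subseteq K_i.\tag{4}$$

**The limits are Lipschitz graphs.** By (4), the part of $K_i$ outside the graph of $g$ has zero length, so its projection to the $x$-axis is null. The projection of $K_i$ is an interval. For almost every $x$ in that interval, the fiber of $K_i$ is the single point $(x,g(x))$.

Take two such points $a<b$. Collapsing the parts of $K_i$ left of $a$ and right of $b$ onto these two fibers is a continuous retraction. So $K_i\cap([a,b]\times\mathbb R)$ is connected, and its diameter is at most its length. By (4),
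$$|g(b)-g(a)|\le32C_0(b-a).$$
The finitely many projection intervals cover $[0,1]$, which proves the lemma. ∎

To prove Theorem 2, fix $f\in\mathcal L$ and consider the element of $\mathcal S_2(A)$ given by the signals $x\mapsto x$ and $f$. Coordinate projections do not increase $d_{LP}$, so
$$\inf_{\nu_n}d_{LP}\big(\operatorname{law}(x,Af(x)),\nu_n\big)\le4D_n(A),\tag{5}$$
where $\nu_n$ ranges over $n$-point measures.

Suppose $N\max_{N\le n\le2N}D_n(A)$ is bounded along a subsequence. Then Lemma 5 applies to $g=Af$ for $f=1,y,y^2/2,\dots,y^d/d$. By Lemma 2, $A$ is an interval exchange graphing. ∎

## Appendix E. Omitted proofs from Sections 4.2 and 4.3

### E.1 Propagating errors through a network

Fix $\Phi$, and let $r\ge1$ bound the number of nested applications of $A$ in it. Let $\mathcal G$ be the set of functions to which $A$ is applied when $\Phi(A)f$ is evaluated, over all $f\in\mathcal L$. These functions are uniformly bounded.

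For $m=m(n)\ge1$, call a function $u\ge0$ *$m$-sparse* if
$$u\le C\,(m/n+1_B+z),$$
where $B$ is a union of $O(m)$ $n$-cells, $z\ge0$ and $\|z\|_1=O(n^{-2})$. Sums and $P_n$ preserve this property.

**Lemma 6.** *Suppose $|Ag-P_nAg|\le u$ for all $g\in\mathcal G$. Then:*

1. *$e(\Phi(A),\Phi(A_n))\le C(1/n+\|u\|_2)$.*
2. *If $u$ is $m$-sparse, and $A1_B$ is $m$-sparse for every union $B$ of $O(m)$ $n$-cells, then $d_M(\Phi(A),\Phi(A_n))=O(m/n)$.*

*Proof.* For $g\in\mathcal G$ and $g'\in\mathcal F_n$, positivity gives
$$|Ag-A_ng'|\le u+P_nA|g-g'|.$$
Let $f\in\mathcal L$ and $v\in\mathcal F_n$ satisfy $\|f-v\|_\infty\le1/n$. Induction through the network gives
$$|\Phi(A)f-\Phi(A_n)v|\le U:=\frac Cn+C\sum_{k<r}(P_nA)^ku .$$
The function $U$ does not depend on $f$ or $v$. This proves (1).

In case (2), $P_nA$ preserves $m$-sparsity, so $U$ is $m$-sparse. By Markov's inequality, $\lambda(U>\epsilon)\le\epsilon$ for some $\epsilon=O(m/n)$ with $\epsilon\ge1/n$.

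Pair each $f\in\mathcal L$ with $v=P_nf$. Conversely, pair each admissible signal $v$ on $[n]/n$ with its piecewise linear interpolant $f$, taken constant on $[0,1/n]$. In both cases the partner is admissible and $\|f-v\|_\infty\le1/n$. Coupling $x$ with its cell shows that the $k$-profiles are within $\sqrt{2k}\,\epsilon$ of each other. Summing over $k$ proves (2). ∎

### E.2 Proof of Theorem 3

For a folded circulant, every $Ag$ with $g\in\mathcal G$ is $C$-Lipschitz. Apply Lemma 6 with $u=C/n$.

For an interval exchange graphing, $A$ is a finite sum of compositions with isometries defined on intervals. By induction, every $Ag$ is $C$-Lipschitz between the points of a finite set that does not depend on the signal. So we may take $u=C(1/n+1_B)$, where $B$ consists of $O(1)$ cells. Moreover, $A$ maps the indicator of a cell to a bounded function supported on $O(1)$ cells. Apply Lemma 6 with $m=1$. ∎

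### E.3 Proof of Theorem 4(1)

Let $\Lambda=H_0\supsetneq H_1\supsetneq\cdots$ be normal subgroups of finite index in the group $\Lambda$, with trivial intersection. We build finite $\Lambda$-sets
$$\Omega_j=\Lambda/H_k\times\{0,1\}^l,\qquad n_j=|\Omega_j|,$$
starting from $k=l=0$. The action on the second factor is trivial. To obtain $\Omega_{j+1}$, increase $k$ by one if $[H_k:H_{k+1}]\le\sqrt{n_j}$, and otherwise increase $l$ by one. Then $k\to\infty$, $n_j\ge2^j$ and $n_{j+1}\le2n_j^{3/2}$.

Identify $\Omega_j$ with the $n_j$-cells, compatibly with the projections $\Omega_{j+1}\to\Omega_j$. Off a countable set, this gives a free measure-preserving action on $[0,1]$ that permutes the $n_j$-cells. The generators define a graphing with components $G$, and $A\mathcal F_{n_j}\subseteq\mathcal F_{n_j}$ for all $j$.

Let $g\in\mathcal G$ arise from the signal $f$. Running the same computation on $P_{n_j}f$ produces $g_j\in\mathcal F_{n_j}$ with
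$$\|Ag-g_j\|_\infty\le C/n_j.\tag{6}$$
Let $B_m$ be the union of the $n$-cells that lie in no single $m$-cell. There are at most $m$ of them, and $P_n$ changes a function in $\mathcal F_m$ only on $B_m$. Since $Ag=g_0+\sum_j(g_{j+1}-g_j)$ and $g_0$ is constant, we may take
$$u=C\sum_jn_j^{-1}1_{B_{n_{j+1}}}.$$
Then $\|u\|_2\le Cn^{-1/2}\sum_j\sqrt{n_{j+1}}/n_j=O(n^{-1/2})$, and Lemma 6 applies. ∎

### E.4 Proof of Theorem 4(2)

**Construction.** Start with $G_0=K_{d,d}$ and a proper edge coloring by $[d]$. Suppose $G_j$ has been built, with the $n_j$-cells as its vertices. Orient its edges and label them with distinct powers of two, whose sum we call $M_j$. Extend the labels by $c(v,u)=-c(u,v)$.

Choose $b_j>M_j$, and split each cell $u$ into consecutive subcells $(u,t)$ for $t\in\mathbb Z/b_j$. In $G_{j+1}$, join $(u,t)$ to $(v,t+c(u,v))$ by an edge with the color of $uv$. Set $n_{j+1}=n_jb_j$ and $\gamma_j=M_j/n_{j+1}$. We take $b_j$ so large that $\gamma_j\le\gamma_{j-1}/2$ if $j\ge1$, and
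$$\omega(n)\ge n_j\quad\text{whenever }n^3\gamma_j>1.\tag{7}$$

A cycle of $G_{j+1}$ projects to a closed nonbacktracking walk in $G_j$ whose label sum is divisible by $b_j$. A cycle of $G_j$ has a nonzero label sum of absolute value at most $M_j$. So the projected walk is not a cycle, and it contains a shorter cycle. The girth therefore increases strictly with $j$.

Let $T_i^{(j)}$ translate each $n_j$-cell onto its neighbor of color $i$. Off a countable set, these maps converge to measure-preserving involutions $T_i$ that permute the $n_j$-cells in the same way. As the girth tends to infinity, no nonempty reduced word in the $T_i$ has a fixed point. Hence $Af=\sum_if\circ T_i$ is a graphing whose components are $d$-regular trees.

**Approximation by interval exchanges.** Let $w$ be a word of length at most $r$, and let $T_w$ be the corresponding composition. On each $n_j$-cell, $T_w^{(j+1)}$ is a cyclic rotation of that cell by at most $r\gamma_j$, followed by $T_w^{(j)}$. So $T_w^{(j+1)}$ is a translation on each of at most $2n_j$ intervals, and
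$$\|T_w^{(j+1)}-T_w^{(j)}\|_1\le2r\gamma_j .$$

Given a large $n$, let $j\ge1$ be least with $\gamma_j\le n^{-3}$, and put $m=n_{j-1}$. By (7), $m\le\omega(n)$. Each $T_w^{(j)}$ has at most $2m$ pieces. The function $z=\sum_{|w|\le r}|T_w-T_w^{(j)}|$ satisfies $\|z\|_1=O(n^{-3})$.

**Applying Lemma 6.** For $g\in\mathcal G$, induction through the network gives
$$|Ag(x)-Ag(x')|\le C\sum_{|w|\le r}|T_wx-T_wx'|.$$
We may therefore take $u=C(1/n+1_{B_*}+z+P_nz)$, where $B_*$ consists of the cells containing a discontinuity of some $T_w^{(j)}$. This function is $m$-sparse.

Let $B$ be a union of $O(m)$ cells, and let $B^+$ also include the adjacent cells. Then
$$1_B\circ T_i\le1_{B^+}\circ T_i^{(j)}+nz.$$
The first term is supported on $O(m)$ cells, and $\|nz\|_1=O(n^{-2})$. So $A1_B$ is $m$-sparse. Lemma 6 gives the bound $O(m/n)=O(\omega(n)/n)$. ∎

### E.5 Proof of Proposition 1

**Upper bound.** Choose powers of two $m\in[\sqrt n,2\sqrt n)$ and $n'\in[n,2n)$. As in (6), each $Ag$ is uniformly within $C/m$ of a function in $\mathcal F_m$. So we may take $u=C(1/m+1_{B_m})$, which is $m$-sparse.

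For an $n'$-cell $I$, the function $A1_I\in\mathcal F_{n'}$ takes nonnegative integer values and has integral at most $d/n'$. It is thus supported on at most $d$ of the $n'$-cells. It follows that $A1_B$ is $m$-sparse for every union $B$ of $O(m)$ $n$-cells. Lemma 6 gives the bound $O(n^{-1/2})$.

**Lower bound.** Let $T$ exchange $0\leftrightarrow1$ and $2\leftrightarrow3$ in every base-$4$ digit. Then $Af=f\circ T$ is a graphing of degree one, and $T$ permutes the dyadic cells of each level. We have
$$(x-Tx,\;x+Tx)=\sum_{i\ge1}4^{-i}(\pm1,\,3\pm2),$$
where the four values of the $i$-th digit give the four choices of signs.

If two points first differ in digit $i$, one of these two coordinates differs by at least $\frac43\,4^{-i}$. So for $m=4^j$ with $j\ge1$, the law of $(x,Tx)$ consists of $m$ pieces of mass $1/m$, at mutual distances greater than $0.9/m$.

Let $n=m^2+m/2$ and $\epsilon=m/(5n)$. Suppose an $n$-point measure $\nu_n$ is at distance less than $\epsilon$ from this law. The closed $\epsilon$-neighborhoods $U_1,\dots,U_m$ of the pieces are disjoint, so the coupling gives
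$$\sum_i|1/m-\nu_n(U_i)|\le2\epsilon .$$
But $n/m$ is half an odd integer, so each term is at least $1/(2n)$. The sum is then at least $m/(2n)>2\epsilon$, a contradiction. By (5),
$$D_n(A)\ge\frac{m}{20n}\ge\frac{n^{-1/2}}{25}.\qquad∎$$
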